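# Tight Regret Bounds for Robust Online Decision Making via Long Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the minimax regret of robust online decision making. In this problem a model specifies only a convex set of outcome distributions, nature chooses from that set adaptively, and the learner competes with the maximin value of the true model. Appel and Kosoy (2025) introduced the problem and proved upper and lower bounds that are polynomially far apart. We show that a constrained decision-estimation coefficient determines the minimax regret at every horizon, up to an additive $\sqrt T$ and factors logarithmic in the horizon and in the covering number of the class. Our algorithm treats a reward target as a long term constraint, and explores only when its forecast says that no action can meet the target. We control the cost of those rounds using a condition analogous to the infeasibility calibration of Bechavod, Lu and Roth (2025). We also show that the coefficient used in the earlier upper bound characterizes a harder objective, regret on every interval.

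## 1 Introduction

In robust online decision making (Appel and Kosoy, 2025), a learner has an action set $\mathcal A$, an observation set $\mathcal O$, and a known reward function $r:\mathcal A\times\mathcal O\to[0,1]$. A *kernel* $y$ assigns to each action $a$ a distribution $y(a)$ over observations, and a *model* $M$ is a convex set of kernels. In each of $T$ rounds, nature picks $y_t\in M$ and the learner picks $a_t$. The learner sees only $o_t\sim y_t(a_t)$, and earns $r_t=r(a_t,o_t)$. It knows a class $\mathcal H$ that contains $M$. Its benchmark is $\mathrm{val}(M)$, the reward per round that it could secure if it knew $M$:
$$\mathrm{Reg}(M)=T\cdot \mathrm{val}(M)-\sum_{t=1}^T r_t .$$
Because a model need only constrain the environment, this framework covers problems such as robust MDPs and games against an unobserved opponent.

When every model is a single kernel, the optimal regret is well understood. Foster, Golowich and Han (2023) bound it from both sides by the *constrained decision-estimation coefficient* (DEC). Appel and Kosoy report that the algorithm behind this result does not carry over to sets of kernels. The constrained DEC concerns only the models that are close to the learner's current forecast, and it gives no guarantee on rounds when the true model is not among them. They instead use a relaxation, the *fuzzy DEC*, and the bounds they obtain do not match. For example, if the fuzzy DEC at radius $\varepsilon$ scales as $\varepsilon^{1/2}$, their bounds place the regret between $T^{1/2}$ and $T^{3/4}$.

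Bechavod, Lu and Roth (2025) meet a similar obstacle in learning with long term constraints under full feedback. Their agents discard every action that a forecast declares infeasible, and so have no guarantee on rounds when the benchmark is discarded. Their remedy is *infeasibility calibration*: the forecasts must be unbiased conditional on declaring infeasibility. Wrong declarations all err in the same direction, so there cannot be many of them. This can be enforced on all intervals of time at once.

We use an argument of similar shape to close the gap in robust decision making. We give the learner a long term constraint of our own making, namely that its rewards keep up with a target. The learner explores only when the forecast declares the target infeasible, and the size of the predicted shortfall sets the radius of the DEC. This controls the constraint violation on every interval during which the target is attainable. The interval guarantee then lets a simple moving target stand in for the unknown value. Appendix A discusses further related work and the origins of our tools.

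### 1.1 Our Results

**A Characterization at Every Horizon.** Let $\mathrm{dec}_\varepsilon$ be the constrained DEC (Definition 2), and let $\Gamma(T)=\sup_{1\le n\le T} n\cdot\mathrm{dec}_{1/\sqrt n}$. We prove that the minimax regret satisfies
$$\Omega\big(\Gamma(T)\big)-O(\sqrt T)\;\le\;\mathrm{Reg}^*(T)\;\le\;O(\log T)\cdot\Big(L\,\Gamma(T/L)+\sqrt{TL}+L\Big).$$
Here $L=O(\log(T|\mathcal H|))$, and a covering number replaces $|\mathcal H|$ for infinite classes. We need no regularity condition on the DEC. Up to logarithmic factors, the upper bound is never worse than the fuzzy DEC bound. On some classes it gives $\tilde O(\sqrt T)$ where that bound is $\Omega(T^{3/4})$.

**The Exponent for Power Laws.** If the fuzzy DEC scales as $\varepsilon^q$ with $0<q<1$, we show that the regret is $\Omega(T^{1-q/2})$. In this regime it is therefore the upper bound of Appel and Kosoy that has the right exponent. In the two cases $q=1/2$ and $q=1/3$ where they display a gap, the lower bounds rise from $T^{1/2}$ and $T^{3/4}$ to $T^{3/4}$ and $T^{5/6}$.

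**What the Fuzzy DEC Measures.** We show that the fuzzy DEC characterizes *adaptive* regret, in which the learner competes on each interval with every model that is valid on that interval.

Our results are information theoretic, and we do not give an efficient algorithm. The factor $L$ and the additive $\sqrt T$ also appear in the bounds of Foster, Golowich and Han for single kernels, and we do not remove them.

## 2 Model and Preliminaries

Let $\mathcal A$ be countable, possibly infinite, and let $\mathcal O$ be finite. Neither cardinality enters our bounds. The set of kernels $\mathcal Y=(\Delta\mathcal O)^{\mathcal A}$ is compact in the product topology. A *model* is a nonempty closed convex subset of $\mathcal Y$, and $\mathcal H$ is a nonempty class of models.

For $\pi\in\Delta\mathcal A$ and $y\in\mathcal Y$, we write $\mathbb E_{\pi,y}$ for the expectation over $a\sim\pi$ and $o\sim y(a)$. We identify an action with its point mass, and set
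$$u(\pi,y)=\mathbb E_{\pi,y}[r],\qquad u^*(y)=\sup_{a}u(a,y),\qquad \mathrm{val}(M)=\min_{y\in M}u^*(y).$$
The minimum exists by lower semicontinuity. By the minimax theorem it equals $\sup_\pi\min_{y\in M}u(\pi,y)$.

**Remark 1.** The models of Appel and Kosoy are the products $M=\prod_a M(a)$, for which $\mathrm{val}(M)$ is their maximin value. We also allow sets that couple different actions.

Fix $T\ge2$. Round $t\in[T]$ proceeds as follows.

1. Nature selects $y_t\in\mathcal Y$ as a function of the past actions and observations.
2. The learner, who does not see $y_t$, draws an action $a_t$.
3. The learner observes $o_t\sim y_t(a_t)$ and earns $r_t=r(a_t,o_t)$.

**Definition 1 (Minimax Regret).** $\mathrm{Reg}^*(T)$ is the infimum over learners of the supremum of $\mathbb E[\mathrm{Reg}(M)]$. The supremum ranges over all $M\in\mathcal H$ and all strategies of nature that always select from $M$.

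We have $\mathrm{Reg}^*(T)\ge0$, since nature can always play a minimizer of $u^*$ over $M$.

Let $h^2(\mu,\nu)=1-\sum_o\sqrt{\mu(o)\nu(o)}$ be the squared Hellinger distance. A *forecast* is a kernel $p\in\mathcal Y$. The extent to which playing $\pi$ separates $p$ from a model $M$ is
$$D(\pi,p,M)=\min_{y\in M}\sum_a\pi(a)\,h^2\big(p(a),y(a)\big)\in[0,1].$$

**Definition 2 (Constrained DEC).** For $\varepsilon>0$ and $p\in\mathcal Y$, let
$$\mathrm{dec}_\varepsilon(p)=\inf_{\pi\in\Delta\mathcal A}\ \sup\Big\{\mathrm{val}(M)-u(\pi,p)\ :\ M\in\mathcal H\cup\{\{p\}\},\ D(\pi,p,M)\le\varepsilon^2\Big\}.$$
Set $\mathrm{dec}_\varepsilon=\sup_p\mathrm{dec}_\varepsilon(p)$, and with $n$ ranging over the reals, set
$$\Gamma(s)=\sup_{1\le n\le\max\{1,s\}}n\cdot\mathrm{dec}_{1/\sqrt n}.$$

This is the coefficient of Foster, Golowich and Han with two modifications due to Appel and Kosoy: distance is measured to a set, and reward is evaluated under the forecast. The singleton $\{p\}$ always satisfies the constraint, and it contributes $u^*(p)-u(\pi,p)$. Hence $\mathrm{dec}_\varepsilon\in[0,1]$. Both $\mathrm{dec}_\varepsilon$ and $\Gamma$ are nondecreasing.

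**Definition 3 (Fuzzy DEC; Appel and Kosoy, 2025).** With $\mu$ ranging over finitely supported measures on $\mathcal H$ of total mass at most one,
$$\mathrm{dec}^f_\varepsilon=\sup_{p}\inf_{\pi}\sup_{\mu}\Big\{\sum_M\mu(M)\big(\mathrm{val}(M)-u(\pi,p)\big)\ :\ \sum_M\mu(M)D(\pi,p,M)\le\varepsilon^2\Big\}.$$

Appel and Kosoy also allow set-valued forecasts. Their Proposition 2 shows that this does not change the supremum.

Our upper bounds use the following assumption, and our lower bounds do not.

**Assumption 1 (Finite Cover).** There is a finite family $\mathcal N$ of models with the following property. Each $M\in\mathcal H$ is contained in some $N\in\mathcal N$ such that every $y\in N$ has a $y'\in M$ with $\sup_a h^2(y(a),y'(a))\le1/T$.

For a finite class we can take $\mathcal N=\mathcal H$. Given a failure probability $\delta\in(0,1)$, we write
$$L=\ln\frac{2eT(|\mathcal N|+1)}{\delta}\ \ge 2 .$$

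## 3 Proposed Approach and Main Guarantees

In round $t$ the learner holds a *target* $v_t\in[0,1]$ that is determined by the past. Its cumulative constraint violation on an interval $I\subseteq[T]$ is
$$\mathrm{CCV}(I)=\sum_{t\in I}(v_t-r_t).$$
We first bound this quantity for arbitrary targets, and we choose the targets in Section 3.4. Throughout, we use the parameters
$$s=\max\{1,T/L\},\qquad\gamma=\Gamma(s)+1,\qquad\eta=\gamma/s .$$

### 3.1 A Target-Based Decision Rule

Given a forecast $p$ and a target $v$, we call an action *predicted feasible* if $u(a,p)\ge v-\eta$. When there is no such action, the agents of Bechavod, Lu and Roth may act arbitrarily, since full feedback corrects the forecast whatever they do. Our learner has to pay for that correction. The next lemma shows that the price is proportional to the information obtained.

**Lemma 1.** *Suppose that no action is predicted feasible, and let $G=v-u^*(p)$ be the predicted shortfall. There is a distribution $\pi\in\Delta\mathcal A$, which we call an* audit, *such that*
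$$v-u(\pi,p)\le2G,\qquad\text{and}\qquad D(\pi,p,M)\ge G/\gamma\ \text{ for all }M\in\mathcal H\text{ with }\mathrm{val}(M)\ge v .$$

*Proof.* We have $\eta\le G\le1\le\gamma$, so $\varepsilon^2=G/\gamma$ lies in $[1/s,1]$. Therefore
$$\mathrm{dec}_\varepsilon(p)\le\Gamma(s)\,\varepsilon^2<G .$$
Choose $\pi$ for which the supremum in Definition 2 is less than $G$. The singleton $\{p\}$ gives $u^*(p)-u(\pi,p)<G$, which proves the first claim.

If $\mathrm{val}(M)\ge v$, then $\mathrm{val}(M)-u(\pi,p)\ge v-u^*(p)=G$. Such a model must be excluded from the supremum, so $D(\pi,p,M)>\varepsilon^2$. ∎

**Definition 4 (Feasible Response).** Given $p$ and $v$, the *feasible response* is the following pair $(\pi,e)$.

1. If some action is predicted feasible, then $\pi$ is any such action and $e=0$.
2. Otherwise $\pi$ is an audit and $e=1$.

The flag $e$ records the event that the forecast declares the target infeasible.

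### 3.2 Conditionally Unbiased Forecasts

It is convenient to describe the forecaster for a general *decision rule*. At the start of round $t$, and as a function of the past, such a rule assigns a pair $(\pi,e)\in\Delta\mathcal A\times\{0,1\}$ to every possible forecast. The forecaster then draws $p_t$. We write $(\pi_t,e_t)$ for the pair assigned to $p_t$, and the learner plays $a_t\sim\pi_t$.

Our first requirement is that the forecasts do not overstate the reward of the decisions they induce.

**Definition 5 ($\alpha$-Decision Calibration).** The forecasts are $\alpha$-decision calibrated if, for every interval $I\subseteq[T]$,
$$\sum_{t\in I}\big(u(\pi_t,p_t)-r_t\big)\le\alpha .$$

For the second requirement, we need a single statistic on which a forecast is biased under every kernel of a model. Convexity provides one.

**Lemma 2.** *For every $\pi$, $p$ and model $N$, there is a function $f:\mathcal A\times\mathcal O\to[-\frac12,\frac12]$ such that*
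$$\mathbb E_{\pi,y}[f-f^2]-\mathbb E_{\pi,p}[f+f^2]\ \ge\ \tfrac12D(\pi,p,N)\qquad\text{for all }y\in N .$$

*Proof.* The left side is concave and continuous in $f$, and affine and continuous in $y$. Both variables range over compact convex sets. By the minimax theorem, it suffices to find a suitable $f$ for each fixed $y\in N$.

Let $P$ and $Q$ be the laws of $(a,o)$ under $(\pi,p)$ and $(\pi,y)$. Take $f=\frac{Q-P}{2(Q+P)}$, with the convention $0/0=0$. The left side then equals
$$\sum_{a,o}\frac{(Q-P)^2}{4(Q+P)}\ \ge\ \frac14\sum_{a,o}\big(\sqrt Q-\sqrt P\big)^2\ =\ \frac12\sum_a\pi(a)\,h^2\big(p(a),y(a)\big),$$
where we used $(\sqrt Q+\sqrt P)^2\ge Q+P$. ∎

Fix one such function for each triple $(\pi,p,N)$, and let $f_t^N$ be the one for $(\pi_t,p_t,N)$.

**Definition 6 ($\beta$-Infeasibility Calibration).** The forecasts are $\beta$-infeasibility calibrated if, for every $N\in\mathcal N$ and every interval $I\subseteq[T]$,
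$$\sum_{t\in I}e_t\Big(\mathbb E_{\pi_t,y_t}[f_t^N]-\mathbb E_{\pi_t,p_t}[f_t^N]\Big)\ \le\ \beta+\sum_{t\in I}e_t\Big(\mathbb E_{\pi_t,y_t}[(f_t^N)^2]+\mathbb E_{\pi_t,p_t}[(f_t^N)^2]\Big).$$

Thus, conditional on a declaration of infeasibility, the bias is at most $\beta$ plus a second-moment term. Both requirements can be met even though $y_t$ is never observed. The algorithm and its analysis are in Appendix C.

**Theorem 1.** *For every decision rule there is a forecaster with the following guarantee. Against any strategy of nature, with probability at least $1-\delta$, its forecasts are $\alpha$-decision calibrated and $\beta$-infeasibility calibrated with*
$$\alpha=\sqrt{TL/2},\qquad\beta=2L .$$

### 3.3 Theoretical Guarantees

We start with the counterpart of Lemma 1 of Bechavod, Lu and Roth, which bounds the number of wrong declarations of infeasibility. At our tolerance $\eta$, that count could be of order $T$. We therefore weight each declaration by its shortfall $G_t=v_t-u^*(p_t)$.

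**Lemma 3.** *Suppose the forecasts are $\beta$-infeasibility calibrated. Let $I$ be an interval and let $M\in\mathcal H$ contain $y_t$ for all $t\in I$. Then*
$$\sum_{t\in I}e_t\,D(\pi_t,p_t,M)\le4\beta+2 .$$
*If, in addition, the learner plays feasible responses and $v_t\le\mathrm{val}(M)$ for all $t\in I$, then*
$$\sum_{t\in I}e_tG_t\le\gamma(4\beta+2).$$

*Proof.* Let $N\supseteq M$ be the model given by Assumption 1. Since $y_t\in N$ throughout $I$, Lemma 2 and Definition 6 give
$$\sum_{t\in I}e_t\,D(\pi_t,p_t,N)\le2\beta .$$
The triangle inequality for $h$ gives $D(\pi,p,M)\le2D(\pi,p,N)+2/T$, and the first claim follows.

For the second claim, on every round with $e_t=1$ the distribution $\pi_t$ is an audit. Lemma 1 then gives $G_t\le\gamma D(\pi_t,p_t,M)$. ∎

#### 3.3.1 Bounding the Cumulative Constraint Violation

The violation has three sources: the bias of the forecasts, the tolerance, and the audits.

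**Theorem 2.** *Suppose the learner plays feasible responses to forecasts that are $\alpha$-decision calibrated and $\beta$-infeasibility calibrated. Let $I$ be an interval, and let $M\in\mathcal H$ satisfy $y_t\in M$ and $v_t\le\mathrm{val}(M)$ for all $t\in I$. Then*
$$\mathrm{CCV}(I)\le\alpha+\eta|I|+2\gamma(4\beta+2).$$
*With the forecaster of Theorem 1, it follows that with probability at least $1-\delta$ every such interval satisfies*
$$\mathrm{CCV}(I)\le\sqrt{TL/2}+19\gamma L .$$

*Proof.* Write
$$\mathrm{CCV}(I)=\sum_{t\in I}\big(u(\pi_t,p_t)-r_t\big)+\sum_{t\in I}\big(v_t-u(\pi_t,p_t)\big).$$
The first sum is at most $\alpha$. In the second sum, a round with $e_t=0$ contributes at most $\eta$. By Lemma 1, a round with $e_t=1$ contributes at most $2G_t$. Lemma 3 now gives the first bound.

The second bound follows from $\eta T\le\gamma L$ and $4\beta+2=8L+2\le9L$. ∎

### 3.4 Bounding the Regret

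If the learner knew $\mathrm{val}(M)$, it could use that value as its target, and Theorem 2 would bound its regret. Instead it aims slightly above its own average reward. Let
$$B=\sqrt{TL/2}+20\gamma L,\qquad w_{t+1}=\frac1t\sum_{i=1}^t\Big(r_i+\frac Bi\Big),$$
and use the targets $v_1=1$ and $v_t=\min\{1,w_t\}$ for $t\ge2$.

While $w_t$ exceeds the value, the regret so far is small by the definition of $w_t$. While it does not, the target is attainable and Theorem 2 applies. The rewards then keep up with the target, and the bonus raises it back towards the value.

**Theorem 3.** *Suppose the learner uses these targets and plays feasible responses to the forecaster of Theorem 1. Against any strategy of nature, with probability at least $1-\delta$, every $M\in\mathcal H$ that contains $y_1,\dots,y_T$ satisfies*
$$\mathrm{Reg}(M)\le(2+\ln T)\Big(\sqrt{TL/2}+20L\big(\Gamma(T/L)+1\big)\Big).$$

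*Proof.* We work on the event of Theorem 2. The bound there is at most $B-2$, because $\gamma L\ge2$. Fix $M$ and let $v^*=\mathrm{val}(M)$. We claim that
$$w_{T+1}\ge v^*-\frac B{T+1}.\tag{1}$$
Multiplying (1) by $T$ gives $\mathrm{Reg}(M)\le B+B\sum_{i\le T}1/i\le B(2+\ln T)$, which is the theorem.

To prove (1), we may assume that $w_{T+1}\le v^*$. Let $k\ge2$ be the smallest index such that $w_t\le v^*$ for all $t\in[k,T+1]$. Since $w_2\ge B>1$, we have $k\ge3$ and $w_{k-1}>v^*$. Hence
$$w_k\ \ge\ \frac{k-2}{k-1}\,w_{k-1}\ \ge\ v^*-\frac1{k-1}\ \ge\ v^*-\frac2k .$$

For $t\in[k,T]$ we have $v_t=w_t\le v^*$. The definition of $w$ gives
$$w_{t+1}-w_t=-\frac{v_t-r_t}{t}+\frac B{t^2}.$$
Theorem 2 applies to each interval $[k,t]$, so $C_t:=\mathrm{CCV}([k,t])\le B-2$. Summing by parts,
$$\sum_{t=k}^T\frac{v_t-r_t}t=\frac{C_T}T+\sum_{t=k}^{T-1}C_t\Big(\frac1t-\frac1{t+1}\Big)\le\frac{B-2}k .$$
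If $k=T+1$, the sum on the left is empty and the same bound holds. We also have $\sum_{t=k}^T t^{-2}\ge\frac1k-\frac1{T+1}$. Together these give
$$w_{T+1}\ \ge\ v^*-\frac2k-\frac{B-2}k+\frac Bk-\frac B{T+1},$$
which is (1). ∎

### 3.5 A Matching Lower Bound

Nature imitates a hard forecast while staying inside a model of higher value. The imitating kernel may pay more than the value on some actions, so a learner who finds those actions could earn a large negative regret. To prevent this, nature ends the imitation as soon as the learner is far ahead of a target or far behind it. We have not optimized the constants.

**Theorem 4.** *For every class $\mathcal H$ and every horizon $T$,*
$$\mathrm{Reg}^*(T)\ \ge\ \frac{\Gamma(T)-4000\sqrt T}{2\cdot10^5}.$$

*Proof.* Since $\mathrm{Reg}^*(T)\ge0$, it suffices to prove the following statement. If $n\in[1,T]$, $p\in\mathcal Y$ and
$$\mathrm{dec}_{1/\sqrt n}(p)>d\ge4000/\sqrt n,$$
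then every learner has worst-case expected regret at least $nd/(2\cdot10^5)$.

Since $d<1$, we have $n>10^4$. Set
$$m=\lfloor n/10^4\rfloor,\qquad b=md/4,\qquad v=u^*(p)+d/2 .$$
Then $1\le m\le T$, and
$$b\ \ge\ \frac{nd}{8\cdot10^4}\ \ge\ \frac{\sqrt n}{20}\ \ge\ 5\sqrt m\ \ge\ 5 .$$
By Definition 2, every $\pi$ satisfies the implication
$$u(\pi,p)\ge u^*(p)-\tfrac d2\ \Longrightarrow\ \exists M\in\mathcal H:\ \mathrm{val}(M)>v\ \text{ and }\ D(\pi,p,M)\le\tfrac1n .\tag{2}$$
Fix an action $a^*$ with $u(a^*,p)\ge u^*(p)-d/8$. Applying (2) to $a^*$ shows that $v<1$.

*Running the learner against $p$.* Let $P$ be the law of play when nature always selects $p$. Let $Z_t=\sum_{i\le t}(v-r_i)$. Let $\tau$ be the first $t\le m$ with $|Z_t|\ge b$, or $m$ if there is none. Then $|Z_\tau|\le b+1$. Define the event $F=\{Z_\tau\ge b\}$.

Under $P$, the process $Z_t$ is the sum of a drift of at least $d/2$ per round and the martingale $X_t=\sum_{i\le t}(u(a_i,p)-r_i)$. Suppose that $|X_t|<b$ for all $t\le m$. Then $Z_t>-b$ for all $t\le m$, and $Z_m>md/2-b=b$, so $F$ occurs. The increments of $X$ have variance at most $1/4$, so Kolmogorov's inequality gives
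$$P(F)\ge1-\frac m{4b^2}\ge0.99 .$$

*Choosing the model.* Let $\nu(a)$ be the expected number of rounds $t\le\tau$ with $a_t=a$ under $P$. Obtain a distribution $\pi$ from $\nu/m$ by placing the missing mass on $a^*$. By optional stopping,
$$\sum_a\nu(a)\big(v-u(a,p)\big)=\mathbb E_P[Z_\tau]\le b+1 .$$
Therefore
$$u^*(p)-u(\pi,p)\le\frac{b+1}m+\frac d8\le\frac d2 .$$
By (2), there are $M\in\mathcal H$ with $\mathrm{val}(M)>v$ and $y\in M$ such that
$$\mathbb E_P\sum_{t\le\tau}h^2\big(p(a_t),y(a_t)\big)\ \le\ m\sum_a\pi(a)\,h^2\big(p(a),y(a)\big)\ \le\ \frac mn\ \le\ 10^{-4}.$$

*Nature's strategy.* Nature plays $y$ up to and including round $\tau$. Afterwards it plays a minimizer of $u^*$ over $M$. It thus always selects from $M$. Let $Q$ be the resulting law. The change of measure inequality in Appendix D (Lemma 5) gives
$$Q(F)\ge0.81\,(0.99-0.04)>3/4 .$$
The rounds after $\tau$ contribute nonnegative expected regret, and $\mathrm{val}(M)>v$. Hence
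$$\mathbb E_Q[\mathrm{Reg}(M)]\ \ge\ \mathbb E_Q[Z_\tau]\ \ge\ \frac34b-\frac14(b+1)\ \ge\ 0.4\,b\ \ge\ \frac{nd}{2\cdot10^5}.\qquad∎$$

Now take $\delta=1/T$ in Theorem 3. The failure event adds at most one to the expected regret. Since $\Gamma(T/L)\le\Gamma(T)$, we obtain the characterization.

**Corollary 1.** *Under Assumption 1, there are universal constants $c,C>0$ such that*
$$c\big(\Gamma(T)+\sqrt T\big)\ \le\ \mathrm{Reg}^*(T)+\sqrt T\ \le\ C\ln T\cdot\ln(T|\mathcal N|)\cdot\big(\Gamma(T)+\sqrt T\big).$$

Lemma 4 in Appendix B compares the constrained and fuzzy coefficients. It lets us determine the exponent in the regime that Appel and Kosoy consider.

**Corollary 2.** *Suppose that $\mathrm{dec}^f_\varepsilon=\Theta(\varepsilon^q)$ as $\varepsilon\to0$, where $0<q<1$. Then $\mathrm{Reg}^*(T)=\Omega(T^{1-q/2})$. If Assumption 1 also holds with $\ln|\mathcal N|\le T^{o(1)}$, then $\mathrm{Reg}^*(T)=T^{1-q/2+o(1)}$.*

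*Proof.* By Lemma 4(a) and the bound $\mathrm{dec}_\varepsilon\le1$, we have $\mathrm{dec}_\varepsilon=O(\varepsilon^q)$ uniformly over $\varepsilon>0$. The $j$-th term of the series in Lemma 4(b) is therefore $O(2^{-(1-q)j}\varepsilon^q)$.

The whole series is $\Omega(\varepsilon^q)$. So for a large enough constant $J$, the terms with $j\le J$ already sum to $\Omega(\varepsilon^q)$. By monotonicity, they sum to at most $2\,\mathrm{dec}_{2^J\varepsilon}$. Thus $\mathrm{dec}_\varepsilon=\Theta(\varepsilon^q)$ and $\Gamma(T)=\Theta(T^{1-q/2})$. Theorem 4 and Corollary 1 complete the proof. ∎

## A Additional Related Work

The DEC originates with Foster, Kakade, Qian and Rakhlin (2021). Foster, Golowich and Han (2023) introduced its constrained form, including the device of adding the reference model to the class. Stopping-time arguments for DEC lower bounds appear in their work and in Glasgow and Rakhlin (2023). Theorem 4 follows this approach, with an adaptive nature that rules out large negative regret. Foster, Rakhlin, Sekhari and Sridharan (2022) and Chen and Rakhlin (2025) study changing environments, but measure regret against a fixed decision in hindsight.

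Regret against a maximin value has also been studied for particular classes. Examples are imprecise linear bandits (Kosoy, 2024) and Markov games with an unobserved opponent (Tian et al., 2021), for which Liu et al. (2026) obtain square-root regret. To our knowledge, the only earlier bounds for general classes are those of Appel and Kosoy (2025).

Our forecaster combines known tools. The minimax argument for calibration is due to Hart (2022), and Noarov et al. (2023) make forecasts unbiased on events defined by downstream decisions. The estimator of Appel and Kosoy already uses one bettor for each model and one bettor against overestimated rewards. Ours has the same two kinds of bettors, but their bets depend on the induced decision and can start at any round. Lemma 2 is a bounded version of the tests between convex sets of Le Cam (1973) and Birgé (1983). Targets set above past performance appear in the aspiration levels of Gilboa and Schmeidler (1996) and in regret balancing (Abbasi-Yadkori et al., 2020).

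The plan of the upper bound resembles that of Bechavod, Lu and Roth (2025) in the response to predicted feasibility with a tolerance and the pairing of decision calibration with infeasibility calibration. From them we take this formulation and the enforcement of both conditions on all intervals. The new steps are the audit whose radius is set by the shortfall (Lemma 1), the weighted count (Lemma 3), and the passage from interval violation to regret against an unknown value (Theorem 3).

## B Analysis of the Fuzzy DEC

We will use one consequence of Definition 3 twice. If $\phi>\mathrm{dec}^f_\varepsilon$, then for every $p$ there is a $\pi$ such that
$$\mathrm{val}(M)-u(\pi,p)\le\phi\Big(1+\frac{D(\pi,p,M)}{\varepsilon^2}\Big)\qquad\text{for all }M\in\mathcal H.\tag{3}$$
To see this, let $\mu$ place mass $(1+D(\pi,p,M)/\varepsilon^2)^{-1}$ on $M$. We will also use the fact that $D(\pi',p,M)\ge x\,D(\pi,p,M)$ whenever $\pi'\ge x\pi$ pointwise.

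### B.1 Comparing the Two Coefficients

**Lemma 4.** *For every class $\mathcal H$:*

*(a) $\Gamma(z)\le2z\cdot\mathrm{dec}^f_{1/\sqrt z}$ for all $z\ge1$. In particular, $\mathrm{dec}_\varepsilon\le2\,\mathrm{dec}^f_\varepsilon$ for $\varepsilon\le1$.*

*(b) $\mathrm{dec}^f_\varepsilon\le6\sum_{j\ge0}2^{-j}\,\mathrm{dec}_{2^j\varepsilon}$ for all $\varepsilon>0$.*

*Proof.* (a) Fix $\phi>\mathrm{dec}^f_{1/\sqrt z}$, a number $n\in[1,z]$, and a forecast $p$. Let $R=\phi z/n\ge\phi$. Take $\pi$ from (3) with $\varepsilon^2=1/z$. Choose an action $a^*$ with $u(a^*,p)\ge\max\{u(\pi,p),\,u^*(p)-\phi\}$, and let $g=u(a^*,p)-u(\pi,p)$.

Set $x=1$ if $g\le R$, and $x=R/g$ otherwise. Let $\pi'=x\pi+(1-x)a^*$. Then
$$u^*(p)-u(\pi',p)\le\phi+xg\le2R .$$
If $M\in\mathcal H$ has $D(\pi',p,M)\le1/n$, then $D(\pi,p,M)\le1/(xn)$. By (3),
$$\mathrm{val}(M)-u(\pi',p)\le\phi+\frac Rx-(1-x)g=\phi+R\le2R .$$
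Hence $n\cdot\mathrm{dec}_{1/\sqrt n}(p)\le2\phi z$, which proves (a).

(b) Fix $p$ and $\xi>0$. Let $d_j=\mathrm{dec}_{2^j\varepsilon}+\xi$ and $S=\sum_{j\ge0}2^{-j}d_j$. For each $j$, choose $\pi_j$ for which the supremum in Definition 2 at radius $2^j\varepsilon$ is at most $d_j$. Let $\pi=\sum_{j\ge0}2^{-j-1}\pi_j$. Then $u^*(p)-u(\pi,p)\le S/2$.

Given $M\in\mathcal H$, let $j$ be the least index with $D(\pi_j,p,M)\le4^j\varepsilon^2$. It exists because $D\le1$. Then
$$\mathrm{val}(M)-u^*(p)\le \mathrm{val}(M)-u(\pi_j,p)\le d_j\le2^jS .$$
If $j\ge1$, the minimality of $j$ gives
$$D(\pi,p,M)\ge2^{-j}D(\pi_{j-1},p,M)>2^{j-2}\varepsilon^2 .$$
In all cases, therefore,
$$\mathrm{val}(M)-u(\pi,p)\le\tfrac32S+4S\,D(\pi,p,M)/\varepsilon^2 .$$
Summing against any measure $\mu$ allowed in Definition 3 gives at most $6S$. Letting $\xi\to0$ proves (b). ∎

For finite classes, Theorems 1 and 2 of Appel and Kosoy give a regret bound with leading term $2T\cdot\mathrm{dec}^f_\varepsilon$, where $\varepsilon^2=\ln(2|\mathcal H|/\delta)/T$. For $T\ge L$, part (a) gives $L\,\Gamma(T/L)\le2T\cdot\mathrm{dec}^f_{\sqrt{L/T}}$. Theorem 3 thus recovers their bound up to logarithmic factors.

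### B.2 A Polynomial Separation

The following is a set-valued version of the revealing-action examples of Foster, Golowich and Han (2023).

**Theorem 5.** *For every $T\ge2$ there is a class of $T+1$ product models with*
$$\mathrm{Reg}^*(T)\le\sqrt T\ln T+2\qquad\text{and}\qquad T\cdot\mathrm{dec}^f_{1/\sqrt T}\ge T^{3/4}/4 .$$
*On this class, the bound of Theorem 3 with $\delta=1/T$ is $O(\sqrt T\log^3T)$.*

*Proof.* Let $\mathcal A=\mathcal O=\{0,\dots,T\}$. Action $0$ is a probe and has reward zero. Every other action is an arm, which returns a bit and pays that bit.

- In $M_0$, the probe returns $0$, and every arm has mean at least $1/2$.
- In $M_i$ for $i\ge1$, the probe returns $i$ with probability at least $T^{-1/2}$, and returns $0$ otherwise. Arm $i$ has mean $1$, and the other arms have mean at least $1/2$.

Consider the learner that probes for $\lceil\sqrt T\ln T\rceil$ rounds and then plays the revealed arm, or arm $1$ if none was revealed. Under $M_i$ with $i\ge1$, it misses the arm with probability at most $1/T$. This proves the first bound.

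For the second bound, let $p\in M_0$ give every arm mean $1/2$. Fix $\pi$ and let $x=\pi(0)$. A unit mass on $M_0$ is allowed in Definition 3, and its objective is $x/2$. Some arm $i$ has $\pi(i)\le1/T$, so
$$D(\pi,p,M_i)\le(x\sqrt T+1)/T .$$
A mass of $1/(x\sqrt T+1)$ on $M_i$ is therefore allowed, and its objective is at least $1/(2x\sqrt T+2)$. The first choice gives at least $T^{-1/4}/4$ when $x\ge T^{-1/4}$, and the second does so when $x<T^{-1/4}$.

Finally, Theorem 4 gives $\Gamma(T)=O(\sqrt T\log T)$, and $L=O(\log T)$. ∎

### B.3 Adaptive Regret

We now let nature select arbitrary kernels, and adapt the interval benchmark of Hazan and Seshadhri (2009).

**Definition 7 (Adaptive Regret).** $\mathrm{Reg}_{\mathrm{adapt}}$ is the supremum of $|I|\cdot\mathrm{val}(M)-\sum_{t\in I}r_t$ over all possibly empty intervals $I\subseteq[T]$ and all $M\in\mathcal H$ that contain $y_t$ for every $t\in I$.

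**Theorem 6.** *(a) Under Assumption 1, there is a learner that guarantees, against every strategy of nature and with probability at least $1-\delta$,*
$$\mathrm{Reg}_{\mathrm{adapt}}\le10\,T\cdot\mathrm{dec}^f_{\sqrt{L/T}}+\sqrt{TL/2}+1 .$$
*(b) Suppose a learner guarantees $\mathrm{Reg}_{\mathrm{adapt}}\le b$ with probability at least $1-1/T$ against every strategy of nature. Then*
$$b+1\ge T\cdot\mathrm{dec}^f_{1/\sqrt T}\,/\,403 .$$

*Proof.* (a) This is essentially the decision rule of Appel and Kosoy, run with our forecaster. Let $\varepsilon^2=L/T$ and $\phi=\mathrm{dec}^f_\varepsilon+1/(10T)$. To each forecast, assign the distribution in (3) and the flag $e=1$, and apply Theorem 1. For any pair $(I,M)$ in Definition 7, inequality (3) and the first part of Lemma 3 give
$$\sum_{t\in I}\big(\mathrm{val}(M)-u(\pi_t,p_t)\big)\le\phi T+\phi\cdot\frac TL\cdot9L=10\phi T .$$
Decision calibration adds at most $\sqrt{TL/2}$.

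(b) Fix $p$, and let $P$ be the law of play when nature always selects $p$. Let $\pi$ be the expected empirical distribution of the $T$ actions under $P$. Fix $M\in\mathcal H$, and let $y\in M$ attain $D(\pi,p,M)$.

Let $Z_t=\sum_{i\le t}(\mathrm{val}(M)-r_i)$ and $\tau_0=0$. For $k\in[T]$, let $\tau_k$ be the first $t\in(\tau_{k-1},T]$ with $Z_t-Z_{\tau_{k-1}}>b$, or $T$ if there is none. Let $F_k$ be the event that such a $t$ exists. The intervals $(\tau_{k-1},\tau_k]$ partition $[T]$. The process $Z$ rises by at most $b+1$ on each of them, and $F_k$ fails for at most one nonempty interval. Therefore
$$Z_T\le(b+1)\Big(1+\sum_k\mathbb 1[F_k]\Big).$$

Suppose nature plays $y$ on the $k$-th interval and $p$ elsewhere. Then $F_k$ implies $\mathrm{Reg}_{\mathrm{adapt}}>b$, so $F_k$ has probability at most $1/T$. By Lemma 5,
$$P(F_k)\le\frac2T+400\ \mathbb E_P\sum_{\tau_{k-1}<t\le\tau_k}h^2\big(p(a_t),y(a_t)\big).$$
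Summing over $k$, we obtain
$$T\big(\mathrm{val}(M)-u(\pi,p)\big)=\mathbb E_P[Z_T]\le(b+1)\big(3+400\,T\cdot D(\pi,p,M)\big).$$
The distribution $\pi$ does not depend on $M$. Summing against any $\mu$ allowed at radius $1/\sqrt T$ bounds the objective in Definition 3 by $403(b+1)/T$. Since $p$ was arbitrary, the claim follows. ∎

## C The Forecasting Algorithm

*Proof of Theorem 1.* Let $\lambda=\sqrt{8L/T}$. Consider a candidate forecast $p$ in round $t$. Let $(\pi,e)$ be the pair that the decision rule assigns to it, and let $f^N$ be the function of Lemma 2 for $(\pi,p,N)$. Define the scores
$$g^0(a,o)=\lambda\big(u(\pi,p)-r(a,o)\big)-\frac{\lambda^2}8,\qquad g^N(a,o)=e\Big(f^N(a,o)-\mathbb E_{\pi,p}\big[f^N+(f^N)^2\big]\Big).$$
Each score is bounded and satisfies
$$\mathbb E_{\pi,p}[\exp(g)]\le1.\tag{4}$$
For $g^0$ this is Hoeffding's lemma. For $g^N$ it follows from the inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$.

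Let $g_t^k$ be the realized score in round $t$, for $k\in\{0\}\cup\mathcal N$. We keep one bettor for each $k$ and each starting round $j$. Their total wealth is
$$W_t=\sum_{j=1}^T\sum_k\exp\Big(\sum_{i=j}^tg_i^k\Big),\qquad W_0=T(|\mathcal N|+1),$$
where empty sums are zero. The learner can compute $W_t$ from what it has seen.

*Choosing the forecast.* Given the past, let $\Phi(p,y)$ be the expectation of $W_t/W_{t-1}$ when $p_t=p$ and $y_t=y$. This function is affine and continuous in $y$, and (4) gives $\Phi(p,p)\le1$. The open sets $\{y:\Phi(p,y)<1+1/T\}$ therefore cover $\mathcal Y$. By compactness, the sets indexed by some finite $\mathcal P\subseteq\mathcal Y$ already cover it. The minimax theorem then gives a distribution $\psi_t\in\Delta\mathcal P$ with
$$\mathbb E_{p\sim\psi_t}[\Phi(p,y)]\le1+1/T\qquad\text{for all }y\in\mathcal Y .$$
The forecaster draws $p_t\sim\psi_t$.

With this choice, $(1+1/T)^{-t}W_t$ is a nonnegative supermartingale. By Ville's inequality and the definition of $L$, with probability at least $1-\delta/2$ we have $W_t\le\exp(L)$ for all $t$. On this event,
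$$\sum_{t\in I}g_t^k\le L\qquad\text{for every interval }I\text{ and every }k.\tag{5}$$

*Decision calibration.* Taking $k=0$ in (5) gives
$$\sum_{t\in I}\big(u(\pi_t,p_t)-r_t\big)\le\frac L\lambda+\frac{\lambda T}8=\sqrt{TL/2}.$$

*Infeasibility calibration.* Define
$$\tilde g_t^N=e_t\Big(\mathbb E_{\pi_t,y_t}\big[f_t^N-(f_t^N)^2\big]-f_t^N(a_t,o_t)\Big).$$
Given the past and $p_t$, the pair $(a_t,o_t)$ is drawn according to $(\pi_t,y_t)$. The inequality $\exp(-x)\le1-x+x^2$ for $|x|\le1$ then shows that $\exp(\tilde g^N_t)$ has conditional expectation at most one.

Apply Ville's inequality for each $N$ and each starting round. With probability at least $1-T|\mathcal N|\exp(-L)\ge1-\delta/2$, we have $\sum_{t\in I}\tilde g_t^N\le L$ for all $I$ and $N$. Adding this to (5) with $k=N$ cancels the terms $f_t^N(a_t,o_t)$. What remains is Definition 6 with $\beta=2L$. ∎

## D Standard Tools and a Change of Measure

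We use the following standard results.

- **Minimax theorem** (Sion, 1958). Let $U$ and $V$ be convex subsets of topological vector spaces, one of them compact. If a real function on $U\times V$ is continuous and concave in its first argument, and continuous and convex in its second, then $\sup_U\inf_V=\inf_V\sup_U$.
- **Hoeffding's lemma.** If $X\in[0,1]$, then $\mathbb E\exp(\lambda(\mathbb EX-X))\le\exp(\lambda^2/8)$.
- **Ville's inequality.** A nonnegative supermartingale satisfies $\Pr(\sup_tX_t\ge x)\le\mathbb E[X_0]/x$.
- **Kolmogorov's inequality.** A martingale with $X_0=0$ satisfies $\Pr(\max_{t\le m}|X_t|\ge x)\le\mathbb E[X_m^2]/x^2$.

The last lemma is a form of the subadditivity of Hellinger distance (compare Foster, Kakade, Qian and Rakhlin, 2021). We give a direct proof.

**Lemma 5.** *Fix a learner, kernels $p$ and $y$, and stopping times $\sigma\le\tau\le T$ of the history of actions and observations. Let $P$ be the law of play when nature always selects $p$. Let $Q$ be the law when nature selects $p$ in rounds $t\le\sigma$, selects $y$ in rounds $\sigma<t\le\tau$, and acts arbitrarily afterwards. Then every event $F$ determined by the first $\tau$ rounds satisfies*
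$$Q(F)\ge0.81\big(P(F)-400\kappa\big),\qquad\text{where }\ \kappa=\mathbb E_P\sum_{\sigma<t\le\tau}h^2\big(p(a_t),y(a_t)\big).$$

*Proof.* We work under $P$. Define
$$\Lambda_t=\prod_{\sigma<i\le\min\{t,\tau\}}\sqrt{\frac{y(a_i)(o_i)}{p(a_i)(o_i)}},\qquad \ell_t=\mathbb 1[\sigma<t\le\tau]\;h^2\big(p(a_t),y(a_t)\big).$$
Given the past and $a_t$, the variable $\Lambda_t$ has expectation $\Lambda_{t-1}(1-\ell_t)$, and $\Lambda_t^2$ has expectation at most $\Lambda_{t-1}^2$.

Let $\zeta$ be the first $t$ with $\Lambda_t\ge2$, or $T$ if there is none. Then
$$\mathbb E[\Lambda_\zeta]=1-\mathbb E\sum_{t\le\zeta}\Lambda_{t-1}\ell_t\ge1-2\kappa,\qquad\mathbb E[\Lambda_\zeta^2]\le1 .$$
It follows that $\mathbb E[(\Lambda_\zeta-1)^2]\le4\kappa$. By Markov's inequality, the event $E=\{|\Lambda_\zeta-1|<0.1\}$ has probability at least $1-400\kappa$.

On $E$ the process never reaches $2$, so $\Lambda_\tau=\Lambda_T>0.9$. The likelihood ratio of $Q$ to $P$ on the first $\tau$ rounds is $\Lambda_\tau^2$ wherever $P$ is positive. Therefore
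$$Q(F)\ \ge\ \mathbb E\big[\Lambda_\tau^2\,\mathbb 1[F]\big]\ \ge\ 0.81\,P(F\cap E)\ \ge\ 0.81\big(P(F)-400\kappa\big).\qquad∎$$
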